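# Distributed Hessian Sketching for System Identification with Horizon-Free Sketch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the first $T$ Markov parameters of a linear system with $m$ inputs is a least-squares problem with $mT$ unknowns per output. Existing guarantees for solving it by distributed Hessian sketching, at rate $\rho/\sqrt r$ with $r$ workers, need sketches of size $mT/\rho^2$. We use the shift structure of the data to remove the factor $T$. For white Gaussian inputs, ordinary sketches with $O(m\log(eT)/\rho^2)$ rows suffice, and shifted sketches of size $O(m/\rho^2)$ suffice. For an arbitrary input whose data matrix has condition number $\kappa$, the horizon is replaced by a quantity of order $\min\{T,\log\kappa/\log\log\kappa\}$. A matching lower bound shows that no method makes better use of Gaussian shifted sketches in one round.

## 1 Introduction

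Second-order methods identify a linear system in few iterations, but their Hessians grow quickly with the number of inputs and the length of the impulse response. Wang and Anderson [1] address this with the distributed iterative Hessian sketch (DIHS) of [2, 3]. Each worker replaces the Hessian by a random approximation, and a central node averages the resulting steps. Their sketches treat the data matrix as an unstructured array, although its columns are shifts of only $m$ signals. We determine how much smaller the sketches can be when this is taken into account.

### 1.1 Problem Setting

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $c,c_0,c_1$, and those hidden in $\lesssim$, depend at most on the sub-Gaussian parameter of the sketch.

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t,$$
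with $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$, observed for $1\le t\le\bar N=N+T-1$. Put $d=mT$. For $T\le t\le\bar N$, let row $t$ of $U\in\mathbb R^{N\times d}$ be $(u_t^\top,\dots,u_{t-T+1}^\top)$, and let row $t$ of $Y$ be $y_t^\top$. The Markov parameters $G=[D,CB,\dots,CA^{T-2}B]$ are estimated by the transpose of
$$X^{\rm LS}=\arg\min_X\|Y-UX\|_F^2 .$$
We assume that $U$ has full column rank, so $N\ge d$. We write $H=U^\top U$ and $\|X\|_U=\|UX\|_F$, and $\kappa$ denotes the condition number of $U$. The first and last $T-1$ terms of a sequence are its *boundary samples*. All iterations start at $X_0=0$.

### 1.2 Motivation

Theorem 1 of [1] concerns white Gaussian inputs and asserts that
$$\|X_t-X^{\rm LS}\|_F\le2\Big(\frac{\rho}{\sqrt r}\Big)^t\|X^{\rm LS}\|_F. \tag{1}$$
It requires $s\gtrsim mT/\rho^2$ rows for sub-Gaussian sketches and $s\gtrsim mT\log^4(mTp)/\rho^2$ rows for randomized orthogonal systems (ROS). Such a sketch holds at least $m^2T^2$ numbers.

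Yet $H$ is described by $O(m^2T)$ numbers, a classical consequence of displacement structure [4]. It equals a block Toeplitz matrix plus a function of the boundary samples of $u$. This suggests that a sketch size of order $m$ could be enough. Counting parameters does not settle the question, because a Newton step needs *relative* accuracy in every direction. The answer turns out to depend, very weakly, on $\kappa$.

### 1.3 Related work

**System identification:** Oymak and Ozay [5] bound the error of $X^{\rm LS}$ and the conditioning of $U$ for white Gaussian inputs. Djehiche and Mazhar [6] show that $N\gtrsim T(m+\log T)$ samples make $U$ well conditioned. We use their result.

**Distributed optimization:** For Gaussian sketches with a corrected step size, Bartan and Pilanci [3] compute the mean-square contraction exactly. It has order $d/(rs)$ for $s\ge 2d+4$. Newton-LESS [7] obtains this behavior with sparse sketches. The inversion bias that limits averaging is analyzed or reduced in [8–13], and sketches below the effective dimension are studied in [14]. To our knowledge, none of these works exploits shift structure.

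**Structured sketching:** The algorithms of [15, 16] use structure to compute a sketch quickly, but keep at least $d$ rows. Our estimators build on two familiar devices, diagonal averaging for Toeplitz covariances (see [17]) and spatial smoothing [18]. The guarantees of [17] measure error against the norm of the covariance, not direction by direction. Sketches made of shifts of a random vector come from compressed sensing [19, 20]. Lemma 4 below is in the spirit of the singular value bounds of Beckermann and Townsend [21]. We remove bias by a standard combination of a stochastic Neumann series [22] and random truncation [23].

### 1.4 Contribution

Define the *effective horizon*
$$k(T,\kappa)=\min\{j\ge1:\ j!\ge\kappa\ \text{ or }\ j=T\}.$$
For large $\kappa$ it has order $\min\{T,\log\kappa/\log\log\kappa\}$. It is at most $2$ when $\kappa\le2$, and at most $12$ when $\kappa\le10^8$.

- We prove (1) for every $r$ with $s\gtrsim m\log(eT)/\rho^2$, using the same sketches as [1] and a different local step. With shifted sketches, $s\gtrsim m/\rho^2$ suffices (Theorem 1).
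- For every input sequence we obtain mean-square contraction $O(mk/(rs))$ in place of $O(mT/(rs))$, where $k=k(T,\kappa)$ (Theorem 2).
- We show that $mk/(rs)$ is the optimal one-round contraction for Gaussian shifted sketches when $m\ge2$ and $N$ is large (Theorem 3).

## 2 Background

An *ordinary sketch* is $SU$, where $S\in\mathbb R^{s\times N}$ and $\mathbb E S^\top S=I$. We consider three families.

- **Sub-Gaussian:** the entries of $\sqrt s\,S$ are i.i.d., centered and sub-Gaussian, with variance one.
- **ROS:** let $O$ be the orthogonal Walsh–Hadamard matrix of order $N'$, with its columns multiplied by independent random signs. Here $N'$ is the least power of two at least the required row length. The rows of $\sqrt s\,S$ are drawn uniformly with replacement from $\sqrt{N'}\,O$ and truncated to that length.
- **Sparse Johnson–Lindenstrauss (SJLT):** the columns are independent, each with $l$ entries $\pm l^{-1/2}$ having uniformly random signs and positions.

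Given independent Hessian estimates $\hat H_1,\dots,\hat H_r$, redrawn in each round, DIHS sets
$$X_{t+1}=X_t-\frac1r\sum_{i=1}^r\hat H_i^{-1}U^\top(UX_t-Y). \tag{2}$$
In [1], $\hat H_i=U^\top S_i^\top S_iU$, which is singular unless $s\ge mT$.

This iteration cannot satisfy (1) for all $r$, so the statement in [1] needs a restriction. For a Gaussian sketch and a unit vector $e$, the variable $e^\top H^{1/2}\hat H_i^{-1}H^{1/2}e$ has the law of $s/\chi^2_{s-d+1}$. Let $p=1$, $d\to\infty$ and $s/d\to\lambda>1$. The first step then leaves relative error at least $1/(\lambda-1)-o(1)$ in $\|\cdot\|_U$, for every fixed $r$. This is the known inversion bias [3, 9], and our algorithm corrects it.

## 3 Distributed Iterative Hessian Sketch with Shift Structure

We use two unbiased estimators of $H$.

**Projected sketch.** Let $\mathcal T$ be the space of $d\times d$ block Toeplitz matrices with $m\times m$ blocks. The affine space $H+\mathcal T$ is determined by the boundary samples of $u$. Given an ordinary sketch, let $\hat H$ be the Frobenius projection of $(SU)^\top SU$ onto this affine space.

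**Shifted sketch.** Draw *generators* $g^1,\dots,g^s\in\mathbb R^{\bar N}$ as the rows of $\sqrt s\,S$, for a sub-Gaussian or ROS matrix $S$ with $\bar N$ columns. Define $S(g)\in\mathbb R^{T\times N}$ and $\hat H$ by
$$S(g)_{a,t}=T^{-1/2}g_{t-a}\quad(0\le a<T,\ T\le t\le\bar N),\qquad \hat H=\frac1s\sum_{i=1}^sU^\top S(g^i)^\top S(g^i)U.$$
The $sT$ sketched rows need not be stored. Extend $g$ by zero and put
$$c_h(g)=\sum_\tau g_{\tau+h}u_\tau,\qquad |h|<T. \tag{3}$$
Block $(a,j)$ of $\sqrt T\,S(g)U$ is $\sum_{\tau=T-j}^{\bar N-j}g_{\tau+j-a}u_\tau^\top$. It differs from $c_{j-a}(g)^\top$ only by products of boundary samples of $g$ and $u$. A shifted sketch of size $s$ therefore consists of $s(2T-1)m$ linear measurements and the boundary samples. This is within a constant factor of an ordinary sketch with $s$ rows. Appendix A gives an ROS variant that needs just one fast filtering of the input.

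A positive definite matrix $\Gamma$ is a *floor* if $2\Gamma\preceq H\preceq8\Gamma$. With $\phi(x)=1/\max\{x,1\}$, set
$$K(\hat H)=\Gamma^{-1/2}\phi\big(\Gamma^{-1/2}\hat H\Gamma^{-1/2}\big)\Gamma^{-1/2}.$$
This equals $\hat H^{-1}$ whenever $\hat H\succeq\Gamma$.

**Algorithm 1.** For $t=0,1,\dots$:

1. The central node broadcasts $X_t$.
2. Each worker $i$, independently:
   - draws an integer $J\ge0$ with $\mathbb P(J\ge j)=4^{-j}$;
   - draws independent estimates $\hat H_0,\dots,\hat H_J$ and $\hat H'_0,\dots,\hat H'_{J-1}$, each of size $s$;
   - starts from $R_0=U^\top(UX_t-Y)$ and computes $D_j=K(\hat H_j)R_j$ for $j\le J$, with $R_{j+1}=R_j-\hat H_j'D_j$ for $j<J$;
   - sends $D^{(i)}=\sum_{j\le J}4^jD_j$.
3. The central node sets $X_{t+1}=X_t-\frac1r\sum_iD^{(i)}$.

A worker uses $5/3$ sketches per round on average. As in [1], it evaluates one exact gradient and sends one $d\times p$ matrix.

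### 3.1 Convergence Analysis

We begin with the setting of [1]. All proofs are in Appendix B.

**Theorem 1.** *Let the $u_t$ be i.i.d. $\mathcal N(0,\sigma_u^2I_m)$. Fix $\rho\in(0,1/2)$ and $\delta\in(0,1/3)$, and suppose $N\ge c_1T(m+\log(T/\delta))$. Run Algorithm 1 with $\Gamma=N\sigma_u^2I/4$ and either*

- *projected sub-Gaussian, ROS or SJLT sketches with $s\ge c_0m\log(eT)/\rho^2$, or*
- *shifted sub-Gaussian or ROS sketches with $s\ge c_0m/\rho^2$.*

*Then for every $r,t\ge1$, with probability at least $1-\delta-100^{-t}$,*
$$\|X_t-X^{\rm LS}\|_F\le2\Big(\frac{\rho}{\sqrt r}\Big)^t\|X^{\rm LS}\|_F .$$

**Remark.** At the sketch size required in [1], shifted sketches give the rate $O(\rho/\sqrt{rT})$. By the triangle inequality, the bound on $\|X_t-G^\top\|_F$ in [1, Theorem 2] also carries over to the smaller sketches. The failure probability has a different form from the one stated in [1], which is exponentially small in $s\rho^2$ but grows with $rt$.

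White inputs are a benign case, since $H$ is close to a known multiple of the identity. The next result assumes nothing about how the input was generated.

**Theorem 2.** *Fix any data with $U$ of full column rank, and let $k=k(T,\kappa)$, $\rho\in(0,1/2)$ and $r,t\ge1$. Use shifted sub-Gaussian or ROS sketches.*

*(a) If $s\ge c_0mk/\rho^2$, then Algorithm 1 with any floor satisfies*
$$\mathbb E\|X_t-X^{\rm LS}\|_U^2\le\Big(\frac{\rho^2}{100\,r}\Big)^t\|X^{\rm LS}\|_U^2 .$$
*A floor is obtained with probability at least $1-\delta$ as $\hat H/3$, from one preliminary shifted sketch of size $O(mk\log^2(2N/\delta))$.*

*(b) If $s\ge c_0mk\log^2(2Nrst/\delta)/\rho^2$, then the uncorrected iteration (2) satisfies, with probability at least $1-\delta$,*
$$\|X_t-X^{\rm LS}\|_U\le\max\{\rho/\sqrt r,\ \rho^2\}^t\,\|X^{\rm LS}\|_U .$$

The factor $mk$ cannot be reduced, even by pooling all the sketches and processing them nonlinearly.

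**Theorem 3.** *Let $m\ge2$, $T,n\ge1$, $\kappa_0\ge2$ and $k=k(T,\kappa_0)$, and let $N$ be sufficiently large in terms of these parameters. Consider any randomized rule that computes $X_1$ from $n$ independent Gaussian generators, their measurements (3), the boundary samples, the gradient at $X_0=0$, and a floor. There is an instance with $p=1$ and $\kappa\le\kappa_0$ on which, with probability at least $1/7$,*
$$\|X_1-X^{\rm LS}\|_U^2\ge c\min\Big\{1,\frac{mk}{n}\Big\}\|X^{\rm LS}\|_U^2 .$$

**Remark.** One round of Algorithm 1 uses $O(rs)$ generators with any prescribed constant probability. Theorems 2(a) and 3 thus match up to constants when $s\gtrsim mk$. The lower bound concerns one round and this family of measurements.

## 4 Conclusion

The size of a Hessian sketch for learning Markov parameters is governed by the number of inputs and the effective horizon $k(T,\kappa)$. For well-conditioned inputs this saves a factor of order $T$ at the same convergence rate and communication. We have not optimized the constants or the cost of the local $d\times d$ solve, and we report no experiments. It remains open whether other oblivious sketches can avoid the dependence on $\kappa$.

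## Appendix A: The All-Pass Transform

For $0\le j\le N'/2$, let $P_j$ be the orthogonal projection of $\mathbb R^{N'}$ onto the sinusoids of frequency $2\pi j/N'$. For independent signs $\nu_j$, the matrix $O=\sum_j\nu_jP_j$ is orthogonal and circulant, as in [19]. It may replace the Hadamard-based matrix in a shifted ROS sketch. Up to scaling and boundary terms, the measurements (3) are then $s$ random windows of the filtered signal $Ou$. The filtering costs $O(Nm\log N)$ operations, against $O(NmT\log N)$ for transforming every column of $U$.

Our proofs use two properties, shared by the sub-Gaussian, Hadamard and all-pass generators.

- **(G1)** Given $O$, if there is one, the generators are i.i.d. with $\mathbb E gg^\top=I$.
- **(G2)** Given its row index, if there is one, a generator has the form $\sum_\alpha\nu_\alpha f_\alpha$. The $\nu_\alpha$ are independent, centered and sub-Gaussian with variance one, and the $f_\alpha$ are fixed with $\sum_\alpha f_\alpha f_\alpha^\top\preceq2I$.

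For ROS, (G1) follows from the orthogonality of $O$. In (G2), the $f_\alpha$ are signed coordinate vectors for the first two families. For row $t$ of the all-pass transform, they are truncations of the vectors $\sqrt{N'}P_je_t$, which are orthogonal and have squared norm at most $2$.

## Appendix B: Proofs and auxiliary results

The system matrices, state and noises play no further role, and we reuse their letters. Let $Q=UH^{-1/2}$ have rows $q_t^\top$, with $q_t=0$ outside $[T,\bar N]$. For a sequence $z$, write $\tilde z(\omega)=\sum_tz_te^{it\omega}$. Let $\mu$ be the uniform probability measure on the circle. For an estimate $\hat H$, put $M=H^{-1/2}\hat HH^{-1/2}$.

The main step is to show that only $O(mk)$ of the $mT$ dimensions of the range of $U$ can concentrate in a frequency band of width $2/T$.

**Lemma 4.** *For every arc $\mathcal I=[\theta-1/T,\theta+1/T]$, we have $\int_{\mathcal I}\|\tilde q(\omega)\|^2d\mu\le12mk$.*

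*Proof.* The integral is the squared Hilbert–Schmidt norm of the contraction $\mathcal A:\mathbb C^d\to L^2(\mathcal I,\mu)$ given by $\mathcal Az=\widetilde{Qz}|_{\mathcal I}$. We claim that its singular values satisfy
$$\sigma_{(m+2)j+1}(\mathcal A)\le\sqrt2\,\kappa/j!\qquad(j\ge1). \tag{4}$$
For $j\ge T$ the left side is zero, so let $j<T$.

Identify $x=H^{-1/2}z$ with the $\mathbb C^m$-valued polynomial $x(\zeta)=\sum_{l<T}x_l\zeta^l$. Impose the $mj$ linear conditions that $x=\psi y$, where $\psi(\zeta)=(1-e^{-i\theta}\zeta)^j$ and $\deg y\le T-1-j$. The absolute values of the first $T-j$ Taylor coefficients of $1/\psi$ sum to $\binom{T-1}{j}$. Young's inequality gives
$$\|y\|\le T^j\|x\|/j!.$$

Let $w_t=\sum_lu_{t-l}^\top y_l$ for $T-j\le t\le\bar N$, and $w_t=0$ otherwise. The restrictions of $w$ to $[T,\bar N]$ and $[T-j,\bar N-j]$ are obtained by applying $U$ to the coefficients of $y$ and $\zeta^jy$. These intervals cover its support, so $\|w\|\le\sqrt2\|U\|\|y\|$.

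Impose $2j$ more conditions, that the first $j$ and last $j$ entries of $(w_{T-j},\dots,w_{\bar N})$ vanish. Then $\psi*w$ is supported on $[T,\bar N]$, where it equals $Ux=Qz$. Hence $\widetilde{Qz}(\omega)=\psi(e^{i\omega})\tilde w(\omega)$. Since $|\psi(e^{i\omega})|\le T^{-j}$ on $\mathcal I$,
$$\|\mathcal Az\|\le T^{-j}\|w\|\le\sqrt2\,\kappa\|z\|/j!$$
on a subspace of codimension at most $(m+2)j$. This proves (4).

If $k=T$, the integral is at most $d=mk$. Otherwise $k!\ge\kappa$, and the integral is at most
$$(m+2)\Big(k+2\sum_{j\ge k}(k!/j!)^2\Big)\le(m+2)(k+3)\le12mk.\qquad\blacksquare$$

We use two inequalities from [24]. First, let the $A_\alpha$ be $T\times d$ matrices with $\|\sum A_\alpha A_\alpha^\top\|$ and $\|\sum A_\alpha^\top A_\alpha\|$ at most $\sigma^2$, and let the $\nu_\alpha$ be as in (G2). Then
$$\mathbb P\Big(\Big\|\sum\nu_\alpha A_\alpha\Big\|>y\Big)\le(T+d)e^{-cy^2/\sigma^2}. \tag{5}$$
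The proof given there for Gaussian and Rademacher series uses only the sub-Gaussian bound on the moment generating function. Second, let $M_1,\dots,M_n$ be independent $d\times d$ matrices with $0\preceq M_i\preceq RI$ and $\mathbb EM_i\preceq I$. The matrix Bernstein inequality gives
$$\mathbb P\Big(\Big\|\frac1n\sum(M_i-\mathbb EM_i)\Big\|>\eta\Big)\le2de^{-cn\eta^2/R}\qquad(0<\eta\le1). \tag{6}$$

**Lemma 5.** *A shifted sketch satisfies $\mathbb EM=I$ and $\|\mathbb E(M-I)^2\|\lesssim mk/s$. Moreover, let $\bar M$ be the average of $r$ independent copies of $M$, let $L=\log(2Nrs/\delta)$, and suppose $rs\ge c_1mkL^2$. Then $\|\bar M-I\|\lesssim L\sqrt{mk/(rs)}$ with probability at least $1-\delta$.*

*Proof.* Write $Z(g)=S(g)Q=\sum_\tau g_\tau B_\tau$, where row $a$ of $B_\tau$ is $T^{-1/2}q_{\tau+a}^\top$. Then $\sum_\tau B_\tau^\top B_\tau=Q^\top Q=I$. For a unit vector $b\in\mathbb R^T$, Parseval's identity gives
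$$\sum_\tau\|B_\tau^\top b\|^2=\frac1T\int|\tilde b|^2\|\tilde q\|^2d\mu .$$
Cut the circle into $4T$ equal arcs. On each arc, the maximum of $|\tilde b|^2$ is at most its mean plus its total variation. These maxima therefore sum to at most
$$4T+4\pi\int|\tilde b||\tilde b'|\,d\mu\le17T.$$
Lemma 4 now gives $\|\sum_\tau B_\tau B_\tau^\top\|\le204mk$.

In the representation (G2), $Z=\sum\nu_\alpha A_\alpha$ with $A_\alpha=Z(f_\alpha)$. Since $\sum f_\alpha f_\alpha^\top\preceq2I$,
$$\sum A_\alpha^\top A_\alpha\preceq2I,\qquad\sum A_\alpha A_\alpha^\top\preceq408mk\,I. \tag{7}$$
For a unit vector $e$, expanding the fourth moments of the $\nu_\alpha$ gives
$$\mathbb E\|Z^\top Ze\|^2\lesssim\Big\|\sum_\alpha A_\alpha^\top A_\alpha e\Big\|^2+\sum_{\alpha,\beta}\|A_\alpha^\top A_\beta e\|^2\lesssim mk. \tag{8}$$
By (G1), $M$ is an average of $s$ conditionally independent copies of $Z^\top Z$, each with conditional mean $I$. The cross terms in $\mathbb E(M-I)^2$ vanish, which proves the first assertion.

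For the second, take $R$ to be a large constant times $mkL$. For ROS, (5), (7) and a union bound give $\|Z\|^2\le R$ for every row of all $r$ transforms, with probability at least $1-\delta/2$. Condition on the transforms and apply (6).

For sub-Gaussian generators, (5) gives $\mathbb P(\|Z\|^2>R)\le\delta/(2rs)$. Apply (6) to the matrices $Z^\top Z\,\mathbf 1\{\|Z\|^2\le R\}$. By (8) and Cauchy–Schwarz, this truncation changes the mean by $O(\sqrt{mk/(rs)})$. ∎

**Proposition 6.** *Let $\Gamma$ be a floor. Suppose the estimates are symmetric, with $\mathbb EM=I$ and $\mathbb E(M-I)^2\preceq vI$, and that $a:=136\sqrt v\le1/4$. Then Algorithm 1 satisfies*
$$\mathbb E\big[\|X_{t+1}-X^{\rm LS}\|_U^2\mid X_t\big]\le\frac{(33a)^2}{r}\|X_t-X^{\rm LS}\|_U^2 .$$

*Proof.* Write $\|Z\|_{L^2}=(\mathbb E\|Z\|_F^2)^{1/2}$ and $W=H^{1/2}K(\hat H)H^{1/2}$. We first show that, for fixed $z$,
$$\|W\|\le8,\qquad\|(W-I)z\|_{L^2}\le128\sqrt v\,\|z\|. \tag{9}$$
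Changing coordinates so that $\Gamma=I$ conjugates $W$ and $M$ by a fixed orthogonal matrix. We may thus assume $2I\preceq H\preceq8I$, and the first bound follows. The error $\Delta=H-\hat H$ satisfies $\|\Delta z\|_{L^2}\le8\sqrt v\|z\|$.

Let $\Pi$ be the spectral projection of $\hat H$ for $(-\infty,1)$, and let $V=(I-\hat H)\Pi\succeq0$. Then $V\Pi+\Pi(H-I)=\Pi\Delta$, so
$$\Pi=\int_0^\infty e^{-yV}\,\Pi\Delta\,e^{-y(H-I)}\,dy .$$
Since $H-I\succeq I$, Minkowski's inequality gives $\|\Pi z\|_{L^2}\le8\sqrt v\|z\|$.

The matrix $P=K(\hat H)^{-1}=\hat H+V$ satisfies $P\succeq I$ and $H-P=(I-\Pi)\Delta+\Pi(H-I)$. Hence $\|(H-P)z\|_{L^2}\le64\sqrt v\|z\|$. Now (9) follows from $W-I=H^{1/2}P^{-1}(H-P)H^{-1/2}$.

Next fix $E=H^{1/2}(X_t-X^{\rm LS})$ and one worker. Continue its recursion for all $j$, independently of $J$. Put $\bar R_j=H^{-1/2}R_j$ and $\bar D_j=H^{1/2}D_j$. Then
$$\bar R_0=E,\qquad\bar D_j=W_j\bar R_j,\qquad\bar R_{j+1}=\big[(I-W_j)+(I-M_j')W_j\big]\bar R_j .$$
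By independence and (9), $\|\bar R_j\|_{L^2}\le a^j\|E\|_F$. Consequently
$$\big\|4^j\mathbf 1\{J\ge j\}\bar D_j\big\|_{L^2}\le8(2a)^j\|E\|_F.$$
So the series $\bar D=\sum_j4^j\mathbf 1\{J\ge j\}\bar D_j$ converges in $L^2$, and
$$\|\bar D-E\|_{L^2}\le\Big(a+8\sum_{j\ge1}(2a)^j\Big)\|E\|_F\le33a\|E\|_F .$$
Since $\mathbb EM_j'=I$, we have $\mathbb E\bar D_j=\mathbb E\bar R_j-\mathbb E\bar R_{j+1}$. The sum telescopes to $\mathbb E\bar D=E$. Finally, $H^{1/2}(X_{t+1}-X^{\rm LS})$ is the average of $r$ independent copies of the centered matrix $E-\bar D$. ∎

### B.1 Proof of Theorem 1

By [6, Theorem 2.1], the assumption on $N$ gives
$$\tfrac12N\sigma_u^2I\preceq H\preceq\tfrac32N\sigma_u^2I$$
with probability at least $1-\delta$. That result is stated for an odd number of lags, and the even case follows by taking a principal submatrix. Condition on such an input. Then $\Gamma$ is a floor, $\kappa\le2$ and $k\le2$. For shifted sketches, Lemma 5 gives $v\lesssim m/s$.

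For ordinary sketches and any fixed matrix $A$,
$$\operatorname{Var}\operatorname{tr}(SAS^\top)\lesssim\|A\|_F^2/s.$$
Indeed, in the sub-Gaussian and ROS cases the trace is an average of $s$ uncorrelated quadratic forms, each in a vector with independent standardized entries. For SJLT the columns have unit norm, and the inner products of distinct pairs of columns are uncorrelated with variance $1/s$.

Let $J_h$ be the $T\times T$ matrix with ones on diagonal $h$. The matrices $(T-|h|)^{-1/2}J_h\otimes e_ae_b^\top$ form an orthonormal basis $(A_i)$ of $\mathcal T$, and
$$\sum_iA_i^\top A_i\preceq m\sum_{|h|<T}\frac1{T-|h|}\,I\preceq2m\log(eT)\,I .$$
The projected sketch is symmetric and satisfies $\hat H-H=\sum_i\xi_iA_i$, where $\xi_i=\langle U^\top S^\top SU-H,A_i\rangle$. Because $\|UAU^\top\|_F\le\|H\|\|A\|_F$, the centered vector $\xi$ has covariance of norm $O(\|H\|^2/s)$. Therefore
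$$\mathbb E\|(\hat H-H)z\|^2\lesssim\|H\|^2\,\frac{m\log(eT)}s\,\|z\|^2,$$
and $\kappa\le2$ gives $v\lesssim m\log(eT)/s$.

In both cases, for large $c_0$, Proposition 6 gives mean-square contraction $\rho^2/(100r)$ per round. By Markov's inequality, $\|X_t-X^{\rm LS}\|_U\le(\rho/\sqrt r)^t\|X^{\rm LS}\|_U$ except with probability $100^{-t}$. Passing to the Frobenius norm costs a factor $\kappa\le2$. ∎

### B.2 Proof of Theorem 2

The bound in (a) follows from Lemma 5 and Proposition 6. Lemma 5 with $r=1$ gives $H/2\preceq\hat H\preceq3H/2$ for the preliminary sketch, so $\hat H/3$ is a floor.

For (b), Lemma 5 and a union bound give $\|M_i-I\|\le\rho/2$ for all workers, and $\|\bar M-I\|\le\rho/(2\sqrt r)$, in each of the $t$ rounds. As in [8], a round multiplies $H^{1/2}(X-X^{\rm LS})$ by
$$I-\frac1r\sum_iM_i^{-1}=(\bar M-I)-\frac1r\sum_i(M_i-I)^2M_i^{-1}.$$
This matrix has norm at most $\rho/(2\sqrt r)+\rho^2/2\le\max\{\rho/\sqrt r,\rho^2\}$. ∎

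### B.3 Proof of Theorem 3

We place several slow sinusoids in each of $m-1$ channels and leak them into the first channel with unknown signs. The Newton step depends on all these signs, while each generator reveals little about any one of them.

**Step 1: a family of Hessians.** Choose the parameters as follows.

- If $k\ge13$, put $\ell=\lfloor(k-1)/12\rfloor$, $\omega_l=l/(\ell T)$ for $1\le l\le\ell$, and $\epsilon=(4\ell)^{-4\ell}/20$.
- If $k\le12$, put $\ell=1$, $\omega_1=0$ and $\epsilon=1$.

In both cases $n_0:=(m-1)\ell\ge mk/48$. Let $\eta^2=\frac1{16}\min\{1/n,1/n_0\}$ and $\theta\in\{\pm\eta\}^{n_0}$, so that $\|\theta\|^2=\frac1{16}\min\{1,n_0/n\}$.

For $2\le a\le m$, let $\varphi_{al}(j)=\alpha_{al}\cos(\omega_lj)+\beta_{al}\sin(\omega_lj)$. Define a stationary process in $\mathbb R^m$ by
$$y_j^1=e_j^1+T^{-1/2}\sum_{a,l}\theta_{al}\varphi_{al}(j),\qquad y_j^a=\epsilon e_j^a+T^{-1/2}\sum_l\varphi_{al}(j),$$
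where all the variables $\alpha,\beta,e$ are independent standard Gaussians. Let $H_\theta$ be the covariance of $(y_0,\dots,y_{T-1})$. Split $x\in\mathbb R^d$ into channels $x^a\in\mathbb R^T$, and put $F_lz=T^{-1/2}\tilde z(\omega_l)$, so that $|F_lz|\le\|z\|$. Then
$$x^\top H_\theta x=\|x^1\|^2+\epsilon^2\sum_{a\ge2}\|x^a\|^2+\sum_{a,l}|F_lx^a+\theta_{al}F_lx^1|^2. \tag{10}$$
Since $\|\theta\|\le1/4$, the triangle inequality gives $\frac9{16}H_0\preceq H_\theta\preceq\frac{25}{16}H_0$. We give the rule the common floor $H_0/4$.

Also $\epsilon^2I\preceq H_\theta\preceq4\ell I$, so a data matrix with this Hessian has $\kappa\le2\sqrt\ell/\epsilon$. This bound equals $2$ when $k\le12$. When $k\ge13$, it is at most $(4\ell)^{12\ell}\le(12\ell)!\le(k-1)!<\kappa_0$.

**Step 2: realization by inputs.** For a finitely supported $f:\mathbb Z\to\mathbb R^m$, let $R_f(h)=\sum_\tau f_{\tau+h}f_\tau^\top$ for $|h|\le2T-2$. These sequences form a convex cone, since signals can be scaled and concatenated with long gaps. Its closure contains every stationary autocovariance on these lags, by taking expectations over long normalized sample paths.

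White noise is an interior point of the closure, because small perturbations keep its spectral density positive. Our processes contain white noise in every channel, so their autocovariances are interior points too. A convex set in finite dimension contains the interior of its closure. Hence there are signals $f^\theta$ with $R_{f^\theta}(j-i)=\mathbb Ey_iy_j^\top$.

Pad the finitely many $f^\theta$ to a common length $L_0$, with at least $2T$ zeros at each end. Let $B=\lfloor\bar N/L_0\rfloor$, draw $\zeta$ uniformly from the unit sphere of $\mathbb R^B$, and set
$$u=(\zeta_1f^\theta,\dots,\zeta_Bf^\theta,0,\dots,0).$$
The boundary samples vanish and $U^\top U=H_\theta$. Let $\mathbf v=T^{-1/2}(1,\dots,1)^\top$. Let $b$ equal $\mathbf v$ in channel 1 and zero elsewhere, and take $Y=UH_\theta^{-1}b$. The initial gradient is $-b$ for every $\theta$ and $\zeta$.

**Step 3: the signs are hard to learn.** Arrange the $B$ blocks of the generators as the columns of an $nL_0\times B$ Gaussian matrix $\mathcal G$. The measurements (3) are a linear function, depending on $\theta$, of $\mathcal G\zeta$. Given $\mathcal G$, this vector has the law of
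$$(\mathcal G\mathcal G^\top/B)^{1/2}\sqrt B\,(\zeta_1,\dots,\zeta_{nL_0})^\top.$$
As $B\to\infty$, the matrix factor tends to $I$ in probability, and the remaining vector tends to a standard Gaussian in total variation [25]. For large $N$, the observations are therefore within total variation $1/20$ of the following model: the generators and, independently of them, $n$ i.i.d. copies of $(y_j)_{|j|<T}$.

In that model, reveal all the $\alpha_{al},\beta_{al}$ as well. If $\theta$ and $\theta'$ differ in one sign, the Kullback–Leibler divergence is
$$\frac n2\,(2\eta)^2\,\frac{2T-1}{T}\le\frac14.$$
By Pinsker's inequality, the actual observation laws are within total variation $8^{-1/2}+1/10<1/2$.

For uniformly random $\theta$, any estimate thus gets each sign wrong with probability at least $1/4$. It follows that at least $n_0/8$ signs are wrong with probability at least $1/7$.

**Step 4: an accurate step reveals the signs.** For the output $x=X_1$, put $\Psi(x)=x^\top H_\theta x-2b^\top x+1$. This is (10) with $\|x^1\|^2$ replaced by $\|x^1-\mathbf v\|^2$. Hence
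$$\mathcal E:=\|x-X^{\rm LS}\|_U^2=\Psi(x)-\min\Psi,\qquad\|X^{\rm LS}\|_U^2=1-\min\Psi\le1 .$$

*Case $k\ge13$.* We first show that every $\xi\in\mathbb C^\ell$ equals $(F_lz)_l$ for some $z\in\mathbb R^T$ with $\|z\|\le(4\ell)^{4\ell}\|\xi\|$. Let $h=\lfloor T/(2\ell)\rfloor\ge T/(4\ell)$, and seek
$$\tilde z(\omega)=P(e^{ih\omega})\cdot\frac1h\sum_{j=0}^{h-1}e^{ij\omega},\qquad\deg P<2\ell .$$
The second factor has modulus at least $1/2$ at $\pm\omega_l$. The $2\ell$ nodes $e^{\pm ih\omega_l}$ are at least $1/(8\ell^2)$ apart. Lagrange interpolation of conjugate-symmetric data gives a real polynomial $P$ with
$$\|z\|\le h^{-1/2}\max_{|w|=1}|P(w)|\le h^{-1/2}(16\ell^2)^{2\ell-1}\cdot4\sqrt{T\ell}\,\|\xi\|\le(4\ell)^{4\ell}\|\xi\|.$$

Let $\gamma_l=F_l\mathbf v$, so that $1/2\le|\gamma_l|\le1$. Taking first channel $\mathbf v$ and interpolating $-\theta_{al}\gamma_l$ in channel $a$ shows that $\min\Psi\le\|\theta\|^2/400$. For every $x$,
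$$\sum_{a,l}|F_lx^a+\theta_{al}\gamma_l|^2\le2\sum_{a,l}|F_lx^a+\theta_{al}F_lx^1|^2+2\|\theta\|^2\|x^1-\mathbf v\|^2\le2\Psi(x).$$
Estimate $\theta_{al}$ by the value in $\{\pm\eta\}$ that minimizes its term on the left. Each wrong sign makes that term at least $\eta^2/4$. By Step 3, with probability at least $1/7$,
$$\mathcal E\ge\Big(\frac1{64}-\frac1{400}\Big)\|\theta\|^2\ge\frac{\|\theta\|^2}{80}.$$

*Case $k\le12$.* Minimizing $\Psi$ directly shows that channel $a\ge2$ of $X^{\rm LS}$ is $-\theta_{a1}\gamma\mathbf v$. Here $\gamma=1/(2+\|\theta\|^2)\ge1/3$ does not depend on the signs. Since $H_\theta\succeq I$,
$$\mathcal E\ge\sum_{a\ge2}(\mathbf v^\top x^a+\theta_{a1}\gamma)^2.$$
The same decoding gives $\mathcal E\ge\|\theta\|^2/72$ with probability at least $1/7$.

These probabilities are averages over $(\theta,\zeta)$, so the bound holds for some fixed instance. Since $\|\theta\|^2\gtrsim\min\{1,mk/n\}$ and $\|X^{\rm LS}\|_U\le1$, the theorem follows. ∎
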